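# A sharp best-case lower bound for the Halpern–Tseng extragradient method in $\ell_p^n$

Claude

*Autonomous unpublished manuscript*

**Abstract** Oyewole, Abass, Mebawondu and Aremu proposed an inertial Halpern–Tseng method with self-adaptive steps and linearized constraints for variational inequalities in 2-uniformly convex Banach spaces. We ask how fast it can be on its most favourable problem. Consider $\ell_p^n$, $1<p<2$, steps of size $O(1/L)$ and continuously chosen inertial weights in $[0,1]$. For *every* $L$-Lipschitz operator with a unique zero, some starting point requires order $n^{1/p-1/2}$ iterations to halve the error. No monotonicity is assumed, and a monotone linear operator attains the bound. A version holds for a limited number of constraints, under Slater's condition and bounds on the data and multipliers.

Three further results concern unconstrained problems with small steps. Without anchor and inertia, the best order is $n^{2/p-1}$. For monotone operators on any smooth finite-dimensional space with a given convexity constant, the best order with the anchor is the Banach–Mazur distance to Euclidean space. Under the Minty condition alone, the method can be exponentially faster than that in some spaces.

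**Keywords** Variational inequality · Tseng extragradient method · Halpern iteration · Lower bound · Banach–Mazur distance

**Mathematics Subject Classification** 47J25 · 65K15 · 46B07 · 90C60

## 1 Introduction

Let $E$ be a real Banach space, $F:E\to E^*$ an operator and $C=\{x:h_i(x)\le0,\ 1\le i\le m\}$, with each $h_i$ convex. The variational inequality problem (VIP) asks for $x^*\in C$ with
$$\langle F(x^*),y-x^*\rangle\ge0\qquad\forall\,y\in C.\tag{1.1}$$
When $m=0$, this is the equation $F(x^*)=0$.

Korpelevich's extragradient method [11] solves monotone Lipschitz problems with two projections per step. Censor, Gibali and Reich [4] replaced one of them by a projection onto a half-space. Tseng's method [20] needs only one:
$$y_k=P_C(x_k-\alpha_kF(x_k)),\qquad x_{k+1}=y_k-\alpha_k(F(y_k)-F(x_k)).$$
Shehu [18] carried it to 2-uniformly convex, uniformly smooth spaces. In the same spaces, Oyewole et al. [16] added a Halpern anchor, inertia and a self-adaptive step, and linearized the constraints. They stated a strong convergence theorem for pseudomonotone $F$, without a rate.

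Rates are known for related methods. Mirror prox has an $O(1/k)$ gap bound [14], and anchoring improves the residual rate in Hilbert space from $k^{-1/2}$ to $k^{-1}$ [23] (see also [5]). Lower bounds are available for saddle point problems [15], for $\ell_p$ geometries [9, 13] and for primal methods for constrained VIPs [22]. Those bounds exhibit a hard instance. They leave open whether extra hypotheses on $F$ could give a dimension-free rate for the iterates in [16].

We prove a lower bound that holds instance by instance, so extra hypotheses cannot remove it. The results are as follows.

(i) In $\ell_p^n$, halving the error takes $\Omega(n^{1/p-1/2})$ iterations for every $L$-Lipschitz $F$ with a unique zero. The initial step is assumed to be $O(1/L)$, and the inertial weights are continuous with values in $[0,1]$. The self-adaptive rule is covered. So are up to $n^{1-1/p}-1$ constraints, under the conditions of Theorem 3.6.

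(ii) The order in (i) is attained. More generally, for monotone equations and small steps, the best count is of the order of the Banach–Mazur distance $d(E)$ (Theorem 3.8, Example 4.1).

(iii) With small steps and neither anchor nor inertia, the best count for Lipschitz equations in $\ell_p^n$ has order $n^{2/p-1}$ (Theorem 3.9, Example 4.2). The anchor therefore gains exactly a square root.

(iv) On $\ell_p^n\oplus_2\ell_2^M$, for large $n$ and suitable $M$, a badly conditioned operator with a Minty solution needs only $O(\log n)$ small steps. Every monotone operator there needs $\Omega(n^{1/p-1/2})$ (Example 4.3).

The closest earlier results we know are qualitative. By Kwapień's theorem [12] and the work of Fabian, Whitfield and Zizler [7], a 2-uniformly convex space carrying a bump function with Lipschitz derivative is isomorphic to a Hilbert space. Theorem 3.8 builds on this circle of ideas by finding an almost stationary point. By (iv), such points need not cause slow convergence once monotonicity is dropped. We prove (i) instead by estimating the Jacobian determinant of the whole run.

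Section 2 collects the tools, Section 3 proves the lower bounds, Section 4 constructs the examples and Section 5 concludes.

## 2 Preliminaries

Unless stated otherwise, $E$ is a smooth real normed space of dimension $n\ge2$. Let $J$ be its normalized duality mapping and put $\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2$. We assume that, for some $c\ge1$,
$$\phi(x,y)\ge c^{-1}\|x-y\|^2\qquad\forall\,x,y\in E.\tag{2.1}$$
By convex duality, $J^{-1}$ is the gradient of $\frac12\|\cdot\|^2$ on $E^*$, it is $c$-Lipschitz, and
$$\|f+g\|^2\le\|f\|^2+2\langle g,J^{-1}f\rangle+c\|g\|^2\qquad\forall\,f,g\in E^*.\tag{2.2}$$
The function $f\mapsto\phi(v,J^{-1}f)$ is convex with gradient $2(J^{-1}f-v)$. The generalized projection $\Pi_Cx$ minimizes $\phi(\cdot,x)$ over $C$. For $\ell_p^n$ we always take $1<p<2$, $q=p/(p-1)$ and $c=q-1$ (see [1]).

Write $|\cdot|$ for Euclidean norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $d=d(E)$ for the Banach–Mazur distance from $E$ to $\ell_2^n$. Recall that $d(\ell_p^n)=n^{1/p-1/2}$ [19]. Define $\nu=\nu(E)$ by
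$$\frac{\sqrt n}{\nu}=\sup\big\{\|TR\|_{HS}:\ R:\ell_2^n\to E^*\text{ and }T:E^*\to\ell_2^n\text{ have norm at most }1\big\}.\tag{2.3}$$
Then $1\le\nu\le\sqrt n$. Let $\mathcal A$ be the set of operators $RT:E^*\to E^*$ with $R,T$ as in (2.3).

**Lemma 2.1** (Grothendieck; see [17]) *If $R:\ell_2^n\to\ell_\infty^n$ and $T:\ell_\infty^n\to\ell_2^n$, then $\|TR\|_{HS}\le\sqrt{\pi/2}\,\|T\|\|R\|$.*

Since $\|f\|_\infty\le\|f\|_q\le n^{1/q}\|f\|_\infty$, it follows that
$$\nu(\ell_p^n)\ge\sqrt{2/\pi}\;n^{1/p-1/2}.\tag{2.4}$$

**Lemma 2.2** (Kwapień [12]; see [17]) *Let $\epsilon_i$ be independent random signs. If $a^{-1}\sum\|v_i\|^2\le\mathbb E\|\sum\epsilon_iv_i\|^2\le b\sum\|v_i\|^2$ for all finite families in $E$, then $d^2\le ab$.*

**Lemma 2.3** (John; see [19]) *There are a Euclidean norm $|\cdot|_0\le\|\cdot\|$ on $E^*$, vectors $f_j$ with $\|f_j\|=1$ and weights $t_j>0$ such that $\sum t_j=n$ and $\sum t_jf_j\otimes f_j=I$ in this Euclidean structure.*

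**Lemma 2.4** (Chevet; see [21, Theorem 8.7.1]) *Let $X,Y$ be subsets of Euclidean balls of radius $\rho$ about the origin, with Gaussian widths at most $w$. For a standard Gaussian matrix $\mathsf G$, we have $\mathbb E\sup_{x\in X,y\in Y}\langle\mathsf Gx,y\rangle=O(\rho w)$, with an absolute constant.*

The next estimate is the usual mirror prox inequality [14].

**Lemma 2.5** *Let $F$ be $L$-Lipschitz and $0<\alpha\le1/(2cL)$. If $Jy=Jw-\alpha F(w)$ and $Jz=Jw-\alpha F(y)$, then for every $v\in E$,*
$$\phi(v,z)\le\phi(v,w)-2\alpha\langle F(y),y-v\rangle-\tfrac1{2c}\big(\|y-w\|^2+\|z-y\|^2\big).$$

*Proof* Expanding the definitions gives
$$\phi(v,z)=\phi(v,w)-\phi(z,y)-\phi(y,w)-2\alpha\langle F(y),y-v\rangle+2\alpha\langle F(y)-F(w),y-z\rangle.$$
The last term is at most $\alpha L(\|y-w\|^2+\|z-y\|^2)$. Now apply (2.1). □

## 3 Main result

**Assumption 3.1**

(A1) $F:E\to E^*$ is $L$-Lipschitz, with $L>0$.

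(A2) Each $h_i$ is convex with $K$-Lipschitz derivative, with $K>0$. There are $\bar x\in E$ and $s>0$ such that $h_i(\bar x)\le-s$ for all $i$.

(A3) Problem (1.1) has exactly one solution $x^*$.

We study Algorithm 2 of [16], started at its anchor.

**Algorithm 1** Fix $\mu,\alpha_1>0$ and numbers $\beta_k\in[0,1]$. Let each $\theta_k\in[0,1]$ be a continuous function of $(x_k,x_{k-1})$. Given $u\in E$, put $x_0=x_1=u$ and compute
$$\begin{cases}
Jw_k=(1-\theta_k)Jx_k+\theta_kJx_{k-1},\\
C_k=\{y:\ h_i(w_k)+\langle h_i'(w_k),y-w_k\rangle\le0,\ 1\le i\le m\},\\
y_k=\Pi_{C_k}J^{-1}(Jw_k-\alpha_kF(w_k)),\\
Jz_k=Jy_k-\alpha_k(F(y_k)-F(w_k)),\\
Jx_{k+1}=\beta_kJu+(1-\beta_k)Jz_k,\\
\alpha_{k+1}=\min\{\alpha_k,\ \mu\|y_k-w_k\|/\|F(y_k)-F(w_k)\|\}.
\end{cases}$$
If $F(y_k)=F(w_k)$, then $\alpha_{k+1}=\alpha_k$.

**Remark 3.2** The rule $\theta_k=\min\{\theta,\tau_k/\|x_k-x_{k-1}\|\}$ of [16] is admissible when $\theta\le1$. If $\alpha_1\le\mu/L$, the step stays constant. If $y_k=w_k$, then $w_k$ solves (1.1) [16, Remark 3.4].

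Since $C_k$ is a polyhedron, there are Lagrange multipliers $\lambda_{ki}\ge0$ with
$$\begin{aligned}Jy_k&=Jw_k-\alpha_kF(w_k)-\textstyle\sum_i\lambda_{ki}h_i'(w_k),\\ Jz_k&=Jw_k-\alpha_kF(y_k)-\textstyle\sum_i\lambda_{ki}h_i'(w_k).\end{aligned}\tag{3.1}$$
Put $g=Jw_k-\alpha_kF(w_k)$. Complementary slackness and convexity of the $h_i$ give
$$2s\sum_i\lambda_{ki}\le2\langle g-Jy_k,y_k-\bar x\rangle\le\phi(\bar x,J^{-1}g)\le\big(\|\bar x\|+\|w_k\|+\alpha_1\|F(w_k)\|\big)^2.\tag{3.2}$$
Thus the multipliers and $y_k$ are locally bounded as functions of $(w_k,\alpha_k)$. The optimality conditions pass to limits and determine $y_k$ uniquely, so $y_k$ is continuous in $(w_k,\alpha_k)$.

We do not use the convergence theorem of [16]. Its proof applies (1.1) at $y_k$, which need not lie in $C$ when the constraints are nonlinear.

**Definition 3.3** The method *halves the error in $k$ steps* if, for every $u\in E$, some $j\le k+1$ satisfies $\|x_j-x^*\|\le\frac12\|u-x^*\|$.

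Our first lemma controls the derivative of a run. Its norm can grow exponentially, but the determinant of the displacement stays small. The proof adapts Carleman's use of Hadamard's inequality [3].

**Lemma 3.4** *Let $R_lT_l\in\mathcal A$ for $1\le l\le N$. Let $a_{jl}$, $1\le l<j\le N+1$, be real numbers with $\sum_l\max_j|a_{jl}|\le S$, where $1\le S\le\nu/2$. Define*
$$Z_j=I-\sum_{l<j}a_{jl}R_lT_lZ_l,\qquad P=I-Z_{N+1}.$$
*If $0\le D\le n$, $U:\ell_2^D\to E^*$, and $V:E^*\to\ell_2^D$ has norm at most $1$, then*
$$|\det(P+UV)|\le(7S/\nu)^n(1+\nu\|U\|)^D.$$

*Proof* Put $a_l=\max_j|a_{jl}|$ and discard the indices with $a_l=0$. For $j,l\le N$, define a block column, a block row and a strictly lower triangular block matrix by
$$\mathbf T_j=\sqrt{a_j}\,T_j,\qquad\mathbf R_l=\frac{a_{N+1,l}}{\sqrt{a_l}}R_l,\qquad\mathbf N_{jl}=a_{jl}\sqrt{\frac{a_j}{a_l}}\,T_jR_l\quad(l<j).$$
The block column $Y=(\sqrt{a_j}T_jZ_j)_j$ satisfies $(I+\mathbf N)Y=\mathbf T$ and $P=\mathbf RY$. Hence $P=\mathbf R(I+\mathbf N)^{-1}\mathbf T$. Since $\det(I+\mathbf N)=1$, Sylvester's determinant identity gives, for $z\in\mathbb C$,
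$$\det\big(I+z(P+UV)\big)=\det\begin{pmatrix}I+\mathbf N+z\mathbf{TR}&z\mathbf TU\\ zV\mathbf R&I+zVU\end{pmatrix}.\tag{3.3}$$

Take $|z|=\nu/(2S)\ge1$. By (2.3), the $(j,l)$ blocks of both $\mathbf N$ and $\mathbf{TR}$ have Hilbert–Schmidt norm at most $\sqrt{a_ja_ln}/\nu$. Likewise $\|V\mathbf R_l\|_{HS}\le\sqrt{a_ln}/\nu$. Therefore
$$\|\mathbf N+z\mathbf{TR}\|_{HS}\le\frac{2|z|S\sqrt n}{\nu}=\sqrt n,\qquad|z\operatorname{tr}\mathbf{TR}|\le\frac{|z|Sn}{\nu}=\frac n2,\qquad\|zV\mathbf R\|_{HS}^2\le\frac n4.$$
As $\operatorname{tr}\mathbf N=0$, the squared lengths of the first $nN$ columns in (3.3) sum to at most $nN+9n/4$. The inequality $t\le e^{(t^2-1)/2}$ shows that the product of these lengths is at most $e^{9n/8}$. Each remaining column has length at most $1+|z|\sqrt{S+1}\,\|U\|\le1+\nu\|U\|$.

By Hadamard's inequality, (3.3) has modulus at most $e^{9n/8}(1+\nu\|U\|)^D$ on this circle. Its coefficient of $z^n$ is $\det(P+UV)$. Cauchy's estimate and $2e^{9/8}<7$ finish the proof. □

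Adaptive parameters depend on the starting point with no control on their derivatives. We handle this by projecting onto the skeleton of a grid, a device due to Federer and Fleming [8].

**Lemma 3.5** *There is an absolute constant $\varepsilon_1>0$ with the following property. Let $n\ge9$, $N,D\le3\sqrt n$ and $S\ge1$. Let $G_1,\dots,G_N:E^*\to E^*$ be $C^1$ maps with derivatives in $\mathcal A$ and $\|G_l(0)\|\le2n$. Let $a_{jl}$ be polynomials whose first partial derivatives are bounded by $\sqrt n$ on $[0,1]^D$. Define*
$$\xi_j=\xi-\sum_{l<j}a_{jl}(t)\,G_l(\xi_l),\qquad1\le j\le N+1.\tag{3.4}$$
*Let $B$ be the closed unit ball of $E^*$. Suppose that $\zeta\in E^*$ and a Lipschitz map $t:B\to[0,1]^D$ satisfy:*

(a) *$\|\xi_{N+1}(\xi,t(\xi))-\zeta\|\le3/4$ for all $\xi\in B$;*

(b) *$\sum_l\max_j|a_{jl}|\le S$ at all points of $[0,1]^D$ within sup-distance $1/n$ of $t(B)$.*

*Then $S\ge\varepsilon_1\nu$.*

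*Proof* We may assume $S\le\nu/2$, so that $2S\le\sqrt n$. Use coordinates in an Auerbach basis of $E^*$, in which the basis vectors and coordinate functionals have norm one. Put $\Phi(\xi,t)=\xi-\xi_{N+1}$.

Let $\|\xi\|\le2$ and let $t$ be a point covered by (b). Each $G_l$ is 1-Lipschitz, so the discrete Gronwall inequality gives
$$\|G_l(\xi_l)\|\le2n+\|\xi_l\|\le4ne^S.$$
Differentiate (3.4) and apply Gronwall again. Every first partial derivative of $\Phi$ then has norm at most $\Lambda:=12n^2e^{\sqrt n}$.

Divide $\mathbb R^n\times[0,1]^D$ into cubes of side $\delta=1/\lceil16n\Lambda\rceil$. Let $\mathcal Q$ consist of the closed cubes meeting the graph of $t$. They lie in the region just considered. Since $n+D\le2n$, the map $\Phi$ varies by at most $1/8$ on each.

We push the graph into the union $\mathcal Q_n$ of the $n$-dimensional faces. A compact set of Hausdorff dimension at most $n$ in the $e$-skeleton, $e>n$, misses an interior point of each $e$-face. Radial projection from these points maps it continuously into the $(e-1)$-skeleton. This does not increase its dimension or move any point out of its face. Applying this for $e=n+D,\dots,n+1$ gives a continuous map $g:B\to\mathcal Q_n$ such that $g(\xi)$ and $(\xi,t(\xi))$ share a cube. By (a),
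$$\|\xi-\zeta-\Phi(g(\xi))\|\le7/8\qquad\forall\,\xi\in B.$$
For $\|v\|\le1/8$, Brouwer's theorem gives a fixed point of $\xi\mapsto v+\xi-\zeta-\Phi(g(\xi))$. Thus $\Phi(\mathcal Q_n)\supset\frac18B-\zeta$.

Each $n$-face is determined by its lowest vertex and its $n$ directions. If $\xi$ is the first component of a vertex, then $\xi+[0,\delta)^n\subset2B$. The number of faces is therefore at most
$$2^n\operatorname{vol}(B)\,\delta^{-n}(1+1/\delta)^D(2n)^D.$$

On a face, the Jacobian matrix of $\Phi$ is obtained from $P=\partial_\xi\Phi$ by replacing the columns in a set $\mathcal I$, with $|\mathcal I|\le D$, by derivatives in $t$. It has the form $P+UV$, where $Vf=n^{-1/2}(f_i)_{i\in\mathcal I}$ and $\|U\|\le2n\Lambda$. By the chain rule, Lemma 3.4 applies to $P$. Comparing volumes, we obtain
$$8^{-n}\le2^n(7S/\nu)^n\big[2n(1+1/\delta)(1+2n^{3/2}\Lambda)\big]^D.$$
The bracket is $e^{O(\sqrt n)}$ and $D\le3\sqrt n$, so the last factor is $e^{O(n)}$, with absolute constants. Taking $n$th roots proves the lemma. □

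**Theorem 3.6** *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that Assumption 3.1 holds, and let $u_0\in E$ and $r>0$ satisfy $\|F(u_0)\|\le nrL$ and $\|h_i'(u_0)\|\le nrK$ for all $i$. Let $k\ge1$ and $\Gamma\ge\max\{1,L\alpha_1\}$. Assume that every run of Algorithm 1 with $\|Ju-Ju_0\|\le r$ admits multipliers with $K\sum_i\lambda_{ji}\le\Gamma$ for $j\le k$. If*
$$k\le\frac{\varepsilon_0\,\nu(E)}{c\,\Gamma}\qquad\text{and}\qquad(m+1)k\le\sqrt n,$$
*then for one of these runs, every convex combination of $Jx_1,\dots,Jx_{k+1}$ is at distance at least $3r/4$ from $Jx^*$.*

The multiplier condition is void when $m=0$. In general, (3.2) bounds the multipliers along bounded runs independently of $n$ and $m$. The centre $u_0$ need not be the solution, so the starting points may be taken inside $C$.

*Proof* Take $\varepsilon_0=\min\{\varepsilon_1/9,1/3\}$. Then $n\ge\nu^2\ge9$. Let $B'$ be the closed ball of radius $r$ about $Ju_0$, and let $W$ be the open ball of radius $3r/4$ about $Jx^*$. Suppose that the conclusion fails for every $\xi=Ju\in B'$.

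*Step 1: continuous parameters.* Let $j(\xi)\le k$ be the least $j\ge0$ for which $\operatorname{conv}\{Jx_1,\dots,Jx_{j+1}\}$ meets $W$. For $1\le l\le j(\xi)$ we have $Jw_l\notin W$. Hence $w_l\ne x^*$, and so $y_l\ne w_l$. The step-size rule is continuous at such points. By Remark 3.2, the first $j(\xi)$ iterations depend continuously on the starting point in a neighbourhood of $\xi$. After shrinking this neighbourhood, one fixed set of convex weights produces a point of $W$ throughout it.

Choose a finite subcover of $B'$ and a partition of unity whose closed supports lie in its members. Averaging the weights gives continuous convex weights $\omega_0,\dots,\omega_k$ such that $\sum_j\omega_j(\xi)Jx_{j+1}$ is a continuous map $B'\to W$. Let $X_l$ be the union of the supports attached to points with $j(\xi)\ge l$. This set is compact, the first $l$ iterations are continuous on it, and it contains every point at which some $\omega_j$ with $j\ge l$ is positive.

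For $\eta>0$, consider the conditions
$$\lambda_{li}\ge0,\qquad K\sum_i\lambda_{li}\le\Gamma,\qquad\Big\|Jw_l-\alpha_lF(w_l)-Jy_l-\sum_i\lambda_{li}h_i'(w_l)\Big\|<\eta.$$
They are solvable at each $\xi\in X_l$, convex in $\lambda_l$ and open in $\xi$. Another partition of unity gives a continuous solution on $X_l$. By Tietze's theorem, extend $\alpha_l,\theta_l,\lambda_l$ continuously to $B'$, keeping their values in the same compact convex sets. This defines
$$t(\xi)=\big(L\alpha_l/\Gamma,\ (K\lambda_{li}/\Gamma)_i,\ \theta_l,\ \omega_l\big)_{l=1}^k\in[0,1]^D,\qquad D=(m+3)k.$$

Run the formulas for $Jw_l$ and $Jx_{l+1}$, together with (3.1), using these parameters. Define the output as $\xi-\sum_{l\ge1}\omega_l(\xi-Jx_{l+1})$. The recursion is uniformly Lipschitz, so for small $\eta$ the outputs form a compact subset of $W$. This remains true after two sufficiently small changes. We approximate $t$ by a Lipschitz map obeying the same convex constraints, and we mollify $F$, the $h_i'$ and $J^{-1}$.

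*Step 2: reduction to Lemma 3.5.* The recursion makes $N=(m+2)k$ evaluations of the smoothed maps $(cL)^{-1}F\circ J^{-1}$ and $(cK)^{-1}h_i'\circ J^{-1}$. List them in order as $G_1,\dots,G_N$. The derivative of the smoothed $c^{-1}J^{-1}$ is symmetric, positive semidefinite and of norm at most one. It therefore equals $T^*T$ for some $T:E^*\to\ell_2^n$ with $\|T\|\le1$. Hence every $G_l'$ lies in $\mathcal A$.

Unrolling the recursion gives (3.4), with the output as $\xi_{N+1}$. Each evaluation enters with coefficient $cL\alpha_j$ or $cK\lambda_{ji}$. Inertia and anchoring only form convex combinations, so its coefficient in any later iterate lies between zero and that number. Each $a_{jl}$ is affine in each coordinate of $t$ separately and takes values in $[0,c\Gamma k]$ on $[0,1]^D$. Its partial derivatives are thus bounded by $c\Gamma k\le\sqrt n$.

Within distance $1/n$ of $t(B')$ we have $K\sum_i\lambda_{ji}\le2\Gamma$ and $\sum_{j\ge1}\omega_j\le2$. So condition (b) holds with $S=8c\Gamma k$.

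Finally, translate and rescale $B'$ to $B$, replacing $G_l$ by $r^{-1}G_l(Ju_0+r\,\cdot)$. The hypotheses on $u_0$ give $\|G_l(0)\|\le2n$, and Step 1 gives (a). Lemma 3.5 yields $8c\Gamma k\ge\varepsilon_1\nu$, contrary to the choice of $\varepsilon_0$. □

**Corollary 3.7** *Let $E=\ell_p^n$ and $m=0$, and let $F$ be any $L$-Lipschitz operator with a unique zero. If Algorithm 1 halves the error in $k$ steps, then*
$$k>\varepsilon_0\sqrt{2/\pi}\;\frac{(p-1)\,n^{1/p-1/2}}{\max\{1,L\alpha_1\}}.$$

*Proof* Otherwise, by (2.4), Theorem 3.6 applies with $u_0=x^*$ and any $r>12\|x^*\|$. For the resulting run and all $j\le k+1$,
$$\|x_j-x^*\|\ge\tfrac34r-2\|x^*\|>\tfrac12(r+2\|x^*\|)\ge\tfrac12\|u-x^*\|.\qquad\square$$

For monotone operators, $\nu(E)$ can be replaced by $d(E)$. The proof compares values of $F$ along the edges of a cube, as in Enflo's work [6].

**Theorem 3.8** *Let $m=0$, let $F$ be monotone and $L$-Lipschitz with a unique zero, and let $\alpha_1\le1/(2cL)$. If Algorithm 1 halves the error in $k$ steps, then $k\ge d(E)/(6c)$.*

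*Proof* By (2.1), the left inequality in Lemma 2.2 holds with $a=c$. Hence there is $X=\sum\epsilon_iv_i$ with $\sum\|v_i\|^2=1$ and $\mathbb E\|X\|^2>5d^2/(9c)$.

Put $Y=F(x^*+X)$. Changing $\epsilon_i$ changes $Y$ by at most $2L\|v_i\|$, so $\mathbb E\langle Y,X\rangle\le L$. For every $v\in E$, monotonicity gives
$$0\le\mathbb E\langle Y-F(x^*+v),X-v\rangle\le L-\langle\mathbb EY,v\rangle+L\|v\|^2.$$
Thus $\|\mathbb EY\|\le2L$. The $i$th martingale difference of $Y$ has norm at most $L\|v_i\|$, so (2.2) yields
$$\mathbb E\|Y\|^2\le(4+c)L^2<9c^2L^2d^{-2}\,\mathbb E\|X\|^2.$$
Some $u\ne x^*$ therefore satisfies $\|F(u)\|<3cL\|u-x^*\|/d$.

Start at this $u$ and put $b=\alpha_1\|F(u)\|$. By Lemma 2.5, monotonicity and (2.1),
$$\phi(u,z_j)\le\phi(u,w_j)+2b\|y_j-u\|-\tfrac1{2c}\|y_j-w_j\|^2\le\big(\sqrt{\phi(u,w_j)}+\sqrt{2c}\,b\big)^2.$$
Convexity of $\phi(u,J^{-1}\cdot)$ and induction give $\sqrt{\phi(u,x_{j+1})}\le j\sqrt{2c}\,b$. Hence $\|x_{j+1}-u\|\le3cj\|u-x^*\|/d$, and the claim follows. □

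**Theorem 3.9** *Let $E=\ell_p^n$, $m=0$ and $\beta_k=\theta_k=0$. Let $F$ be $L$-Lipschitz with a unique zero, and let $\alpha_1L\le\mu\le1/(2c)$. If Algorithm 1 halves the error in $k$ steps, then $k\ge n^{2/p-1}/14$.*

*Proof* The step is a constant $\alpha$. At a unit vector $\xi=Jx$, the derivative of $J^{-1}$ is
$$H=(q-1)\operatorname{diag}(|\xi_i|^{q-2})-(q-2)\,x\otimes x,$$
and it is homogeneous of degree zero. Since $\sum|\xi_i|^{q-2}\le n^{2/q}$, every $A:E\to E^*$ satisfies $|\operatorname{tr}(AH)|\le2cn^{2/q}\|A\|$. This bound survives mollification.

With $F$ and $J^{-1}$ mollified, one iteration is a map $\Psi$ of $E^*$ with derivative $I-Q$, where $Q=\alpha A_1H_1(I-\alpha A_0H_0)$. Here $A_i$ and $H_i$ are derivatives of the mollified $F$ and $J^{-1}$. We have $\|Q\|\le3/4$, so $\Psi$ is a diffeomorphism. Also $|\operatorname{tr}Q^j|\le\frac32(\frac34)^{j-1}n^{2/q}$. The series for $\log\det(I-Q)$ gives $\det\Psi'\ge\exp(-6n^{2/q})$.

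Let $B$ be the unit ball of $E^*$. For large $r$ and fine mollification, the sets $\Psi^{-j}(\frac35rB)$, $0\le j\le k$, cover $rB$. Comparing volumes,
$$1\le(k+1)(3/5)^n\exp(6kn^{2/q})\le\exp(7kn^{2/q}-n/2).\qquad\square$$

## 4 Examples

In this section $m=0$, $x^*=0$ and $\theta_k=0$. We fix any $\mu\in(0,1/(2c)]$ and take $\alpha_1=\mu/L$, so the step is a constant $\alpha$. Implicit constants may depend on $c$ and $\mu$ only.

**Example 4.1** *On every $E$ there is an invertible monotone linear operator for which Algorithm 1, with suitable $\beta_k\in(0,1)$, halves the error in $O(d(E))$ steps.* Thus Corollary 3.7 and Theorem 3.8 are sharp within the class of operators in [16].

We use a random rotation, following the method of Benyamini and Gordon [2]. Take $|\cdot|_0$ from Lemma 2.3 and a Euclidean norm with $\|f\|/d\le|f|_1\le\|f\|$. Put $|f|^2=\frac12(|f|_0^2+|f|_1^2)$, and use this inner product to identify both $E$ and $E^*$ with $\mathbb R^n$. Then
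$$|x|/(\sqrt2d)\le\|x\|_E\le|x|\le\|x\|_{E^*}.$$
The standard Gaussian vector for $|\cdot|_0$ is $\sum\sqrt{t_j}\gamma_jf_j$, with independent standard normal $\gamma_j$. By (2.2), its mean square norm in $E^*$ is at most $cn$. The standard Gaussian vector $g$ for $|\cdot|$ has at most twice that covariance, so $\mathbb E\|g\|_{E^*}^2\le2cn$. In particular, the unit ball of $E$ has Gaussian width at most $\sqrt{2cn}$. Also, some $e$ with $|e|=1$ satisfies $\|e\|_{E^*}^2\le2c$.

Split $\mathbb R^n$, or $e^\perp$ if $n$ is odd, into orthogonal subspaces $H_1,H_2$ of equal dimension $n'$. Let $\mathsf G=Q|\mathsf G|$ be the polar decomposition of a standard Gaussian map $H_1\to H_2$. By rotation invariance, the factors are independent and $\mathbb E|\mathsf G|=aI$. Since $\mathbb E\operatorname{tr}|\mathsf G|^2=n'^2$ and $\mathbb E\operatorname{tr}|\mathsf G|^4\le3n'^3$, Hölder's inequality gives $a\ge\sqrt{n'/3}$. Extend $Q$ and $\mathsf G$ by zero on $H_1^\perp$. Jensen's inequality and Lemma 2.4 give
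$$\mathbb E\|Q\|_{E\to E^*}\le a^{-1}\mathbb E\|\mathsf G\|_{E\to E^*}=O(d).$$
Fix $Q$ with norm $O(d)$ and set $F=Q-Q^{\mathsf T}$, adding $e\otimes e$ if $n$ is odd. This operator is monotone and orthogonal. Hence $\|Fx\|\ge\|x\|$ and $1\le L:=\|F\|=O(d)$.

By homogeneity, let $\|u\|=1$. Take $\beta_j=\beta:=\alpha/(200c)$ for $j\le k$, which is compatible with the asymptotic conditions in [16]. Lemma 2.5 gives $\|z_j\|\le\|x_j\|\le1$, so $\|x_{j+1}-z_j\|\le2c\beta$.

Define $v$ by $(1-\beta)\alpha Fv=\beta Ju$. Then $\|v\|\le1/(100c)$. Using convexity of $\phi(v,J^{-1}\cdot)$, and then Lemma 2.5 with monotonicity,
$$\begin{aligned}\phi(v,x_{j+1})&\le(1-\beta)\phi(v,z_j)+\beta\|v\|^2+2\beta\langle Ju,x_{j+1}-v\rangle\\
&\le(1-\beta)\phi(v,x_j)+\beta\|v\|^2+2\beta\|x_{j+1}-y_j\|-\tfrac1{4c}\|z_j-y_j\|^2\\
&\le(1-\beta)\phi(v,x_j)+\beta\|v\|^2+8c\beta^2.\end{aligned}$$
For $k=\lceil\beta^{-1}\log(10c)\rceil=O(d)$, this gives
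$$\|x_{k+1}-v\|^2\le ce^{-\beta k}\phi(v,u)+c\|v\|^2+8c^2\beta<0.16.$$
Therefore $\|x_{k+1}\|<1/2$.

**Example 4.2** *Theorem 3.9 is sharp.* Let $F:\ell_p^n\to\ell_q^n$ be the formal identity. Then $L=1$ and $\langle Fy,y\rangle\ge\|y\|^2/d^2$. With $\beta_k=0$, Lemma 2.5 gives
$$\|x_{k+1}\|^2\le\|x_k\|^2-\frac\mu{d^2}\big(\|y_k\|^2+\|y_k-x_k\|^2\big)\le\Big(1-\frac\mu{2d^2}\Big)\|x_k\|^2.$$
So $O(d^2)=O(n^{2/p-1})$ steps suffice.

**Example 4.3** *For large $n$ there are $M\le9^n$ and a 27-Lipschitz operator $F$ on $E=\ell_p^n\oplus_2\ell_2^M$ with the following properties. Its only zero is $0$, it satisfies the Minty condition $\langle F(x),x\rangle\ge0$, and Algorithm 1 with $\beta_k=0$ halves the error in $O(\log n)$ steps.*

This space satisfies (2.1) with $c=q-1$ and has $d(E)\ge n^{1/p-1/2}$. By Theorem 3.8, no monotone operator comes close to this speed.

Let $f_1,\dots,f_M$ be a $\frac14$-net of the unit sphere of $\ell_q^n$. For $v\in\ell_p^n\setminus\{0\}$ put
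$$e_i(v)=\exp\big(10n\langle f_i,v\rangle/\|v\|\big),\qquad\sigma(v)=\|v\|\,e(v)/|e(v)|,$$
and let $\sigma(0)=0$. Differentiation shows that $\tau\mapsto(e^{\tau_i})_i/|(e^{\tau_i})_i|$ is 1-Lipschitz from $\ell_\infty^M$ to $\ell_2^M$. Hence $\sigma$ is $21n$-Lipschitz. Some $i$ has $\langle f_i,v\rangle\ge\frac34\|v\|$, so
$$\sum_{i:\ \langle f_i,v\rangle<\|v\|/2}\sigma_i(v)^2\le9^ne^{-5n}\|v\|^2\le\tfrac1{10}\|v\|^2.\tag{4.1}$$

For $x=(v,s)\ne0$, put $r_i(x)=|s_i|+\sigma_i(v)/n$ and
$$F(x)=\Big(0,\frac s6\Big)+\frac1{\|x\|}\Big(\sum_ir_is_if_i,\ -\big(r_i\langle f_i,v\rangle\big)_i\Big),\qquad F(0)=0.$$
The second term is a bilinear map of norm at most one, evaluated at $r(x)$ and $x/\|x\|$. Since $r$ is 22-Lipschitz and $|r(x)|\le2\|x\|$, we may take $L=27$. Moreover, $\langle F(x),x\rangle=|s|^2/6$, and $0<\|F(v,0)\|\le\|v\|/n$ for $v\ne0$. So the zero is unique, although the points $(v,0)$ are almost stationary. We show that the iteration leaves them exponentially fast.

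Let $\|u\|=1$ and write $x_j=(v^j,s^j)$ and $y_j=(\tilde v^j,\tilde s^j)$. Suppose that $\|x_{k+1}\|^2\ge1-\delta$, where $k\le n^2$ and $\delta$ is small. By Lemma 2.5, the norms $\|x_j\|$ are nonincreasing and
$$\sum_{j\le k}\Big(\frac\alpha3|\tilde s^j|^2+\frac1{2c}\|y_j-x_j\|^2\Big)\le\delta.$$
In particular $\|y_j\|\ge1/2$, so the first component of $F(y_j)$ has norm at most $2|\tilde s^j|^2+|\tilde s^j|/n$. By Cauchy–Schwarz, these norms sum to $O(\sqrt\delta)$. Since $J^{-1}$ is Lipschitz, we can fix $\delta=\delta(c,\mu)>0$ so that every point $(v,s)$ among the $x_j,y_j$, $j\le k$, satisfies
$$\|v-v^1\|\le0.01,\qquad0.99\le\|v\|\le\|(v,s)\|\le1.01.$$

Let $\mathcal I=\{i:\langle f_i,v^1\rangle\ge2/5\}$, and write $|\cdot|_{\mathcal I}$ for the Euclidean norm over these indices. At all the points above, (4.1) gives $|\sigma(v)|_{\mathcal I}^2\ge1/2$. For $i\in\mathcal I$ we also have $\langle f_i,v\rangle/\|(v,s)\|\in[1/3,1]$. So the $i$th coordinate of the second component of $-F$ lies in $[r_i/6,2r_i]$.

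At $y_j$, this gives $s_i^{j+1}-s_i^j\ge\alpha r_i(y_j)/6$ for $i\in\mathcal I$. At $x_j$, since $\alpha\le1/4$, it gives $|s^j|_{\mathcal I}\le2|\tilde s^j|_{\mathcal I}+1/n$.

Put $\psi_j=\sum_{i\in\mathcal I}s_i^j|s_i^j|\in[-1,1]$. The inequality $b|b|-a|a|\ge(b-a)^2/2$ for $b\ge a$ yields
$$\psi_{j+1}-\psi_j\ge\frac{\alpha^2}{72}\Big(|\tilde s^j|_{\mathcal I}^2+\frac1{2n^2}\Big)\ge\gamma\big(|\psi_j|+n^{-2}\big),\qquad\gamma=\frac{\alpha^2}{576}.$$
While $\psi_j<0$, each step multiplies $n^{-2}-\psi_j$ by at most $1-\gamma$. Afterwards, each step multiplies $n^{-2}+\psi_j$ by at least $1+\gamma$. In its own phase each quantity lies in $[n^{-2},2]$, so $k=O(\log n)$.

For large $n$ this bound is smaller than $n^2-1$. Hence $O(\log n)$ steps multiply the squared norm by at most $1-\delta$. The iteration is positively homogeneous, so a bounded number of repetitions halves the norm.

## 5 Conclusion

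For equations in $\ell_p^n$ with a unique solution, and under the parameter restrictions above, no assumption on a Lipschitz operator gives the method of [16] a dimension-free rate. The best possible halving time has order $n^{1/p-1/2}$, against $n^{2/p-1}$ for the plain Tseng iteration. In a general finite-dimensional space satisfying (2.1), the best order for monotone operators is $d(E)$, while the Minty condition alone can permit order $\log d(E)$.

Two cases remain open. Theorem 3.6 does not cover discontinuous inertial weights or weights larger than one. Also, the operator in Example 4.3 is not claimed to be pseudomonotone, and we do not know whether the bound $\Omega(d(E))$ holds for pseudomonotone operators in every space.
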